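\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Stochastic Quasi-Convex Optimization:\\ A One-Paragraph Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Normalized Gradient Descent (SNGD) takes steps of fixed length against a minibatch gradient. The main theorem of Hazan, Levy and Shalev-Shwartz (2015) states that it returns a $3\eps$-optimal point after $O(1/\eps^2)$ steps, provided the minibatch losses are strictly locally quasi-convex.

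We give a one-paragraph proof with no auxiliary lemmas. It starts from the output: if the returned point is bad, then every step moved closer to the minimizer, and there is no room for that many such steps. The only outside result used is Hoeffding's inequality.

The printed statement needs corrections to its boundedness assumption and to one endpoint of the iteration count. We make these corrections, keep or improve every constant, and show by counterexamples that they are needed.
\end{abstract}

\section{Introduction}

The size of a gradient can be a poor guide in non-convex optimization, since it is tiny on a plateau and huge on a cliff. Normalized methods use only its direction. \citet{HLS15} identified a condition under which the direction is enough, called strict local quasi-convexity (SLQC), and verified it for regression with a sigmoid activation. Their main result, Theorem~5.1, is a high-probability guarantee for SNGD under this condition.

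Their proof has three stages. A first lemma finds an iterate that is good for its own minibatch, treating vanishing gradients as a separate case. A second lemma bounds the sampling errors. A last stage passes from the good iterate to the one that is returned. We argue in the opposite direction, and a single chain of inequalities then does three jobs. It connects the output to all the iterates, it decides which half of the SLQC condition applies, and it excludes vanishing gradients.

This paper contains two results.
\begin{itemize}
\item Theorem~\ref{thm:main} is the SNGD guarantee, proved in one paragraph. It has the original step size, accuracy and confidence, with a slightly smaller minibatch. Its noiseless case gives the deterministic Theorem~4.1 of \citet{HLS15}, which is proved separately there.

\item Theorem~\ref{thm:negative} shows that the printed guarantee is false when read literally. The parameter $M$ in the minibatch size has to bound the \emph{range} of the losses, as it does for losses in $[0,M]$. A bound on their absolute value is not enough, and neither is a bound that holds only with high probability. An exception is also needed when the number of iterations exactly equals the stated threshold.
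\end{itemize}

The original proof is already elementary, and our simplification is one of structure. We use the same two basic facts, with less argument around them.

\subsection{Related Work}

The closest work is \citet{HLS15}, whose proof is the only earlier one of this theorem that we know. The sampling inequalities \eqref{eq:sampling} and the point at which we test the SLQC condition are both theirs. \citet{Perry23} apply the theorem to network routing, and note that the same proof allows projections and non-smooth losses. We have not seen the counterexamples of Theorem~\ref{thm:negative} elsewhere.

Charging each step to the squared distance from a target is a classical idea. It underlies the analysis of normalized subgradient steps by \citet{Shor85} and is closely related to the Perceptron bound of \citet{Novikoff62}. Normalized steps for quasi-convex objectives were analyzed by \citet{Nesterov84} and \citet{Kiwiel01}.

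Short treatments of the deterministic convex case are given by \citet{Grimmer19}, through Shor's bound, and by \citet{Orabona23}, through a reduction to online learning that follows \citet{Levy17}. For smooth objectives, \citet{CM20} use momentum to find stationary points without large minibatches. These results have different hypotheses and conclusions from the theorem considered here.

\section{Definitions and Notations}

Norms are Euclidean, $\B(\z,r)$ is the closed ball with center $\z$ and radius $r$, and $[T]=\{1,\dots,T\}$. Logarithms are natural and losses are differentiable. The following definition is due to \citet{HLS15}.

\begin{definition}\textbf{(Local-Quasi-Convexity)}\label{def:slqc}
Let $\eps,\kappa>0$ and $\z\in\R^d$. A function $f:\R^d\to\R$ is $(\eps,\kappa,\z)$-SLQC at $\x$ if one or both of these alternatives hold:
\begin{enumerate}
\item $f(\x)\le f(\z)+\eps$.
\item $\nabla f(\x)\neq0$, and $\inner{\nabla f(\x),\y-\x}\le0$ for all $\y\in\B(\z,\eps/\kappa)$.
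\end{enumerate}
\end{definition}

We use the inequality of \citet{Hoeffding63} in the following form. Let $\bar Z$ be the average of $b$ i.i.d.\ random variables with values in an interval of length $M\ge0$. Then for $\alpha\in(0,1)$,
\[
\Pr\left[\bar Z-\E\bar Z>M\sqrt{\frac{\log(1/\alpha)}{2b}}\right]\le\alpha~,
\]
and the same bound holds for $\E\bar Z-\bar Z$.

\section{SNGD for Stochastic SLQC Optimization}

\paragraph{The setup:}
Let $\D$ be a distribution over losses $\psi:\R^d\to\R$, let $f(\x)=\E_{\psi\sim\D}[\psi(\x)]$, and let $\x^*$ be a minimizer of $f$. Algorithm~\ref{alg:sngd} is the SNGD method of \citet{HLS15}. We let it stay in place at a zero gradient, where the original is undefined.

\begin{algorithm}[ht]
\caption{Stochastic Normalized Gradient Descent (SNGD)}
\label{alg:sngd}
\begin{algorithmic}
\STATE \textbf{Input}: horizon $T$, initial point $\x_1$, step length $\eta$, minibatch size $b$
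\FOR{$t=1,\dots,T$}
\STATE Let $f_t$ be the average of $b$ fresh independent draws from $\D$.
\STATE Let $\hat g_t=\nabla f_t(\x_t)/\|\nabla f_t(\x_t)\|$, or $\hat g_t=0$ if the gradient vanishes.
\STATE Set $\x_{t+1}=\x_t-\eta\hat g_t$.
\ENDFOR
\STATE \textbf{Return}: $\bar\x_T=\x_\tau$, where $\tau$ minimizes $f_t(\x_t)$ over $t\in[T]$.
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{ass:main}
\emph{(i)} For each $\x$, the value $\psi(\x)$ lies almost surely in an interval of length $M$, which may depend on $\x$.
\emph{(ii)} If $b\ge b_0(\eps,\delta,T)$, then with probability at least $1-\delta$, each $f_t$, $t\in[T]$, is $(\eps,\kappa,\x^*)$-SLQC at $\x_t$.
\end{assumption}

\paragraph{Justification of Assumption~\ref{ass:main}}
Part (ii) is the original hypothesis. Part (i) is what the original application of Hoeffding's inequality needs in order to give the printed constant. It holds with $M=1$ for the squared loss in sigmoid regression. Remark~\ref{rem:signed} treats the printed condition $|f_t|\le M$.

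\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $\eps,\kappa>0$, $M\ge0$ and $\delta\in(0,1)$. Run SNGD with $\eta=\eps/\kappa$ and $b\ge b_0(\eps,\delta,T)$, under Assumption~\ref{ass:main}. Put
\[
T_0=\frac{\kappa^2\|\x_1-\x^*\|^2}{\eps^2}~,\qquad
\rho=M\sqrt{\frac{\log(2T/\delta)}{2b}}~.
\]
If $T>T_0$, then with probability at least $1-2\delta$,
\[
f(\bar\x_T)-f(\x^*)\le\eps+2\rho~.
\]
In particular, the error is at most $3\eps$ when $b\ge M^2\log(2T/\delta)/(2\eps^2)$. If $T=T_0$, then with probability at least $1-2\delta$, either the same bound holds or $\x_{T+1}=\x^*$.
\end{theorem}

The original statement has $\log(4T/\delta)$ where ours has $\log(2T/\delta)$. The proof closes this subsection.

\begin{remark}\label{rem:signed}
Assumption~5.1 of \citet{HLS15} asks that $|f_t(\x)|\le M$. This forces $|\psi(\x)|\le M$ almost surely, since otherwise a whole minibatch could fall beyond the same end of $[-M,M]$. Theorem~\ref{thm:main} therefore applies with $2M$ in place of $M$. It gives error $5\eps$ with the printed minibatch size, and $3\eps$ with four times that size.
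\end{remark}

\begin{remark}
Take $\psi=f$ and $M=0$, and let $f$ be $(\eps,\kappa,\x^*)$-SLQC everywhere. We obtain error $\eps$ for all $T\ge T_0$, which is Theorem~4.1 of \citet{HLS15}. The endpoint causes no exception here. At an interior point $\x$ of $\B(\x^*,\eta)$ the second SLQC alternative fails, as $\y=\x+s\nabla f(\x)$ shows for small $s>0$. By continuity, $f\le f(\x^*)+\eps$ on the closed ball, and this ball contains $\x_T$ if $\x_{T+1}=\x^*$.
\end{remark}

The printed theorem allows $T=T_0$ without exception and takes $M$ to bound $|f_t|$. Its wording can also be read as requiring boundedness only with probability $1-\delta$. Each of these relaxations, on its own, makes the conclusion false.

\begin{theorem}\label{thm:negative}
Let $\eps=\kappa=\eta=1$ and $\delta\in(0,1/2)$. In each setting below there is an instance with smooth losses and $b\ge M^2\log(4T/\delta)/2$, in which every $f_t$ is always $(1,1,\x^*)$-SLQC at $\x_t$, and yet $\Pr[f(\bar\x_T)-f(\x^*)>3]>2\delta$:
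\begin{enumerate}
\item[(a)] $T=T_0$ and $0\le\psi\le M$.
\item[(b)] $T>T_0$ and $|\psi|\le M$.
\item[(c)] $T>T_0$ and, for minibatches of any size at least $b$, with probability at least $1-\delta$ all of $f_1,\dots,f_T$ take values in $[0,M]$.
\end{enumerate}
\end{theorem}

These examples are built in Section~\ref{sec:remaining}. They play no part in the following proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The minibatch $f_t$ is independent of $\x_t$, so by Hoeffding's inequality each of the $2T$ bounds
\begin{equation}\label{eq:sampling}
f_t(\x_t)\ge f(\x_t)-\rho~,\qquad f_t(\x^*)\le f(\x^*)+\rho\qquad(t\in[T])
\end{equation}
fails with probability at most $\delta/(2T)$. Thus with probability at least $1-2\delta$ they all hold, and each $f_t$ is SLQC at $\x_t$. Suppose that such a run returns $\x_\tau$ with $f(\x_\tau)>f(\x^*)+\eps+2\rho$. By the choice of $\tau$ and \eqref{eq:sampling}, \emph{every} $t\in[T]$ satisfies
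\[
f_t(\x_t)\;\ge\;f_\tau(\x_\tau)\;>\;f(\x^*)+\eps+\rho\;\ge\;f_t(\x^*)+\eps~.
\]
So the second SLQC alternative always holds. It gives $\|\hat g_t\|=1$ and, at $\y=\x^*+\eta\hat g_t$, it reads $\inner{\hat g_t,\x_{t+1}-\x^*}\ge0$. Hence
\begin{equation}\label{eq:pythagoras}
\|\x_t-\x^*\|^2=\|(\x_{t+1}-\x^*)+\eta\hat g_t\|^2\;\ge\;\|\x_{t+1}-\x^*\|^2+\eta^2~.
\end{equation}
Summing gives $\|\x_{T+1}-\x^*\|^2\le(T_0-T)\eta^2$, which is impossible if $T>T_0$ and forces $\x_{T+1}=\x^*$ if $T=T_0$.
\end{proof}

\subsection{Remaining Proofs}\label{sec:remaining}

\subsubsection{Proof of Theorem~\ref{thm:negative}(a)}
\begin{proof}
Take $d=T=1$, $x_1=1$, $M=8$, and the deterministic loss $\psi(x)=8x^2/(1+x^2)$. Then $x^*=0$ and $T_0=1$. Since $\psi'(1)>0$, the second SLQC alternative holds at $x_1$. For any $b$ the output is $x_1$, whose error is $4$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:negative}(b) and (c)}
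Both examples make SNGD follow a spiral of Theodorus, the classical chain of right triangles with unit outer legs. Along it \eqref{eq:pythagoras} is an equality, so one wrong step cannot be made up.

\begin{proof}
For each $\x\in\R^2$ with $\|\x\|\ge1$, fix a unit vector $u(\x)$ with $\inner{u(\x),\x}=1$. Then
\begin{equation}\label{eq:moves}
\|\x-u(\x)\|^2=\|\x\|^2-1~,\qquad\|\x+u(\x)\|^2=\|\x\|^2+3~.
\end{equation}
Let $T\ge2$, $\x^*=0$ and $\|\x_1\|^2=T-1$, so that $T=T_0+1$. Let $P$ be the finite set of nonzero points reachable from $\x_1$ by at most $T-1$ moves $\x\mapsto\x\pm u(\x)$. By \eqref{eq:moves}, their squared norms are positive integers. The origin is reached only if all $T-1$ moves have the minus sign.

Around the points $\p\in P$ take disjoint discs of radius at most $0.01$. Let $\chi_\p$ be a smooth $[0,1]$-valued function supported in the disc around $\p$ and equal to $1$ near $\p$. Define
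\[
h(\x)=-2+\sum_{\p\in P}\chi_\p(\x)\bigl(4+\inner{u(\p),\x-\p}\bigr)~.
\]
Then $-2\le h\le2.01$ and $h(0)=-2$, while $h(\p)=2$ and $\nabla h(\p)=u(\p)$ on $P$.

Let $\psi=\xi h+c$, where $c$ is a constant and $\xi$ is a random scalar with $\E\xi>3/4$. The origin minimizes $f$, and each point of $P$ has error $4\,\E\xi>3$. Write $f_t=\bar\xi_th+c$, where $\bar\xi_t$ is the minibatch average of $\xi$. At $\x_t=\p\in P$ there are two possibilities.
\begin{itemize}
\item If $\bar\xi_t>0$, the second SLQC alternative holds, because $\inner{u(\p),\y-\p}\le\|\y\|-1$. SNGD moves to $\p-u(\p)$.
\item If $\bar\xi_t\le0$, the first alternative holds, because $f_t(\p)-f_t(0)=4\bar\xi_t$. SNGD moves to $\p+u(\p)$, or stays in place if $\bar\xi_t=0$.
\end{itemize}
The first alternative also holds at the origin. So $\x_1,\dots,\x_T$ lie in $P\cup\{0\}$, and the SLQC hypothesis holds for all minibatches of all sizes. Moreover, if $\bar\xi_t<0$ for some $t<T$, then $\x_1,\dots,\x_T$ all lie in $P$. With $q=\Pr[\bar\xi_1<0]$, this gives
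\[
\Pr[f(\bar\x_T)-f(\x^*)>3]\ge1-(1-q)^{T-1}~.
\]
It remains to choose $\xi$ so that $Tq\to\infty$ as $T\to\infty$ with $\delta$ fixed. The failure probability then tends to $1$.

\paragraph{Part (b):}
Let $c=0$ and $M=2.01$. Let $\xi=-1$ with probability $1/9$ and $\xi=1$ otherwise, so that $|\psi|\le M$ and $\E\xi=7/9>3/4$. Take $b=2k+1$ with $k=\lceil M^2\log(4T/\delta)/4\rceil$. The largest binomial coefficient of order $b$ is at least $2^b/(b+1)$, so
\[
q\ge\binom{2k+1}{k+1}\Bigl(\frac19\Bigr)^{k+1}\Bigl(\frac89\Bigr)^{k}\ge\frac{(32/81)^k}{9(k+1)}~.
\]
Since $(M^2/4)\log(81/32)<0.94$, we have $q\ge T^{-0.95}$ for all large $T$.

\paragraph{Part (c):}
Let $r=\sqrt{2\log(2T/\delta)}$, $M=5(1+r)$, $c=M/2$ and $b=\lceil M^2\log(4T/\delta)/2\rceil$. Let $\xi$ be Gaussian with mean $1$ and variance $b$. For minibatches of size at least $b$, the average $\bar\xi_t$ has variance at most $1$, so
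\[
\Pr[|\bar\xi_t-1|>r]\le2e^{-r^2/2}=\delta/T~.
\]
With probability at least $1-\delta$, we therefore have $|\bar\xi_th|\le2.01(1+r)\le M/2$, and so $0\le f_t\le M$, for all $t\in[T]$. For minibatches of size exactly $b$, the average $\bar\xi_1$ has mean $1$ and variance $1$, and $q>0.15$.
\end{proof}

\section{Discussion}

The SNGD guarantee comes down to one implication: when the sampled values are accurate, a bad output forces every step to cut the squared distance to $\x^*$ by at least $\eta^2$. The spiral shows that this amount cannot be improved.

The counterexamples concern constants and the wording of the hypotheses. For almost surely bounded losses they leave the rates of \citet{HLS15} intact. They also use the fact that SLQC is required only at the iterates, and we have not determined whether the printed constant is valid for signed losses whose minibatch averages are SLQC everywhere.

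\end{document}
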